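# The Price of the Entropy Floor: A Quadratic-Horizon Lower Bound for Replay-Based Policy Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Dual Averaging Actor Critic (RDA2C) averages replayed advantages and plays their softmax at a temperature with floor $\lambda$. Its analysis charges $\lambda H\ln|\mathcal A|$ for this floor, where $H$ is the effective horizon, under an unverified assumption that the learned policies move slowly. We show that without the assumption the loss can be quadratic in $H$. For small constant temperature $\lambda$ and large $H$, we construct a two-action MDP and an initial policy from which exact tabular RDA2C loses $\Omega(\min\{\lambda H^2,H\})$ at every iteration. The result covers every replay window that obeys a doubling condition, including fixed, polynomial, and proportional windows. The number of states and all constants depend only on the doubling constant. The bound also holds with importance-weighted actions, and for the ideal full-history update from which RDA2C is derived. It is tight for the one-round window. For the analyzed window $t^\zeta$, policy steps of size $o(t^{-\zeta})$ suffice for the linear bound, and steps of size $O(t^{-\zeta})$ do not.

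## 1 Introduction

Approximate policy iteration can turn a per-step error $\varepsilon$ into a loss of order $\varepsilon H^2$, where $H=1/(1-\gamma)$ (Bertsekas & Tsitsiklis, 1996). One reason to average past value estimates is to make this dependence linear in $H$ (Vieillard et al., 2020).

Peng, Gordon & Brantley (2026) let a replay buffer do the averaging. Their algorithm, RDA2C, regresses a score on stored advantage labels and plays its softmax. When the regression and the critic are exact, their bound on the average value gap tends to $\lambda H\ln|\mathcal A|$. The proof assumes that the policy moves by $O(1/t)$ at round $t$. This is a condition on the output of the algorithm, and they note that they do not verify it. It is natural to hope that a better analysis would remove it, since dual averaging in online learning needs no such hypothesis.

We show that it cannot be removed. The entropy floor can keep two states oscillating forever, with values of amplitude proportional to $\lambda H$. Other states then chase these values with stale replay data, and they forgo a reward of order $\lambda H$ per step. Our contributions are as follows. All lower bounds concern a small constant temperature, a long horizon, and a chosen initial policy.

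- **A quadratic lower bound for the analyzed update.** For every window that obeys a doubling condition, exact RDA2C can lose $\Omega(\min\{\lambda H^2,H\})$ at every round, even with a uniform start distribution. At $\lambda=1/H$, the conditional guarantee is $\ln 2$ and the actual loss is $\Omega(H)$.

- **The same bound for the ideal update.** Importance weighting of actions does not help, even if the entire history is kept. The unweighted full-history average does attain the linear bound on average. In this setting the extra factor is therefore caused by the state weights that replay introduces.

- **Two sharp limits.** The lower bound matches the policy iteration upper bound for the one-round window, so no doubling window improves on the horizon exponent obtained without replay. The stability assumption can be weakened to steps of size $o(1/\text{window length})$, but not to $O(1/\text{window length})$.

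## 2 Preliminaries

We use finite discounted MDPs with rewards in $[-1,1]$, start distribution $\rho_0$, and horizon $H=1/(1-\gamma)$. A policy $\pi$ has values $V^\pi$ and $Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, and normalized discounted state occupancy $d^\pi$. Its return is $J(\pi)=\mathbb E_{\rho_0}V^\pi$, and $J^\star=J(\pi^\star)$ is the optimal return. The performance difference lemma (Kakade & Langford, 2002) states that
$$J^\star-J(\pi)=H\,\mathbb E_{s\sim d^{\pi^\star},\,a\sim\pi^\star}A^\pi(s,a).$$

When $\mathcal A=\{0,1\}$, we write $p=\pi(1\mid s)$ and $q=1-p$. The *logit* at $s$ is $x=\ln(p/q)$, and the *label* is $\Delta=Q^\pi(s,1)-Q^\pi(s,0)$. Thus $A^\pi(s,1)=q\Delta$ and $A^\pi(s,0)=-p\Delta$. For $y\in\mathbb R^2$, the vector $y^\perp$ is its counterclockwise rotation by a right angle.

## 3 Background

### 3.1 Replay windows

A *window schedule* satisfies $W_1=0$, $W_2=1$, and $W_{t+1}-W_t\in\{0,1\}$. The policy at round $t\ge2$ is computed from the rounds $\mathcal W_t=\{\ell_t,\dots,t-1\}$, where $\ell_t=t-W_t$. The schedule is *$B$-regular* if it obeys the doubling condition
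$$W_t\le B\,W_{\ell_t+1}\qquad(t\ge2).$$

A buffer of fixed capacity $W$, with $W_t=\min\{W,t-1\}$, is $W$-regular. For $\zeta,\vartheta\in(0,1)$, the schedules $\lfloor t^\zeta\rfloor$ and $\lceil\vartheta(t-1)\rceil$ are regular for some $B$, because $W_t/W_{\ell_t+1}$ converges. The *full history* $W_t=t-1$ is not regular.

### 3.2 Replay targets

Write $A_k=A^{\pi_k}$ and $d_k=d^{\pi_k}$. Peng et al. consider two scores:
$$
Z^A_t(s,a)=\frac{\sum_{k\in\mathcal W_t}d_k(s)\pi_k(a\mid s)A_k(s,a)}{\sum_{k\in\mathcal W_t}d_k(s)\pi_k(a\mid s)},
\qquad
\bar Z_t(s,a)=\frac{\sum_{k\in\mathcal W_t}d_k(s)A_k(s,a)}{\sum_{k\in\mathcal W_t}d_k(s)}.
$$
If a denominator vanishes, the unweighted average is used.

The *sampled-action target* $Z_t^A$ is the population solution of their regression and the subject of their theorem. The *state-weighted target* $\bar Z_t$ results from storing all advantages at each visited state, or from weighting each sample by $1/\pi_k(a\mid s)$. With the full history it is the ideal update in their equations (1)–(3).

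An *exact run* starts from $\pi_1$ and sets $\pi_t=\operatorname{softmax}(Z_t/\lambda)$, where $Z_t$ is one of these targets. This is their update with stabilizer $\beta=0$, which their theorem allows. A *perturbed run* may also add an arbitrary error of size at most $H^{-2}$ to each logit in each round $t\ge2$. The *policy step* at round $t$ is $\max_s\|\pi_{t+1}(\cdot\mid s)-\pi_t(\cdot\mid s)\|_1$.

### 3.3 The known guarantee

Consider an exact run with target $Z^A_t$ and window $\lfloor t^\zeta\rfloor$. Suppose that replay coverage is bounded and that the policy steps are $O(1/t)$. Corollary 5.2 of Peng et al. then gives
$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(J^\star-J(\pi_t)\big)\le\lambda H\ln|\mathcal A|.\tag{1}
$$
Coverage is bounded whenever all state-action occupancies stay bounded away from zero.

## 4 A Hard Instance

We treat two settings.

- **Setting I:** the sampled-action target with a $B$-regular schedule.
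- **Setting II:** the state-weighted target with a $B$-regular schedule or the full history.

Rewards and values in the construction are measured in units of $\lambda$, so the temperature is $1$. We specify transitions by their *weights* $\gamma P(s'\mid s,a)$. All remaining probability goes to an absorbing state with reward zero.

Choose $\sigma>0$ small in terms of $B$ and put $\delta=\sigma^{3/2}$. Let $n$ be the least integer with
$$\epsilon:=2\pi/n\le\delta/(800B^3).$$
Let $x_0\in(2,3)$ solve $x_0\tanh(x_0/2)=2(1+\sigma^2)$, and set
$$
\kappa=e^{-x_0},\qquad R=\frac{x_0}{1+\kappa},\qquad \chi=\frac{4\delta}{x_0},\qquad \omega=\frac{\sigma^6}{n},\qquad c_1=\frac{\omega R\sigma\kappa}{2}.
$$
These constants depend only on $B$. The large parameter is
$$M=\min\{c_1H,\;1/\lambda\}.$$

### 4.1 The clock

Put $h=\omega R\sigma/M$. The clock has two states.

| State | Action | Reward | Weight to itself | Weight to the other clock state |
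|---|---|---|---|---|
| $\mathsf c_1$ | 1 | $\kappa R$ | $1-h\kappa$ | $0$ |
| $\mathsf c_1$ | 0 | $-R$ | $1-h$ | $h\chi$ |
| $\mathsf c_2$ | 1 | $\kappa R$ | $1-h\kappa$ | $h\kappa\chi$ |
| $\mathsf c_2$ | 0 | $-R$ | $1-h$ | $0$ |

Its *signal* is $Y=(\omega/M)\big(V(\mathsf c_1),V(\mathsf c_2)\big)$. We will show that the signal circles the origin forever.

### 4.2 The ring

The ring has states $j\in\mathbb Z_n$, with directions $u_j=(\cos j\epsilon,\sin j\epsilon)$. Put $\theta=2\gamma-1$ and $r_0=\epsilon M/(100n)$.

- Action 1, *exit*, has reward $0$ and weight $\omega(1+u_{j,i})$ to $\mathsf c_i$.
- Action 0, *continue*, has reward $r_0$, weight $\theta$ to $j-1$, and weight $(1-\theta)\omega$ to each clock state.

Continuing forever earns order $MH$, while any exit is worth $O(M)$. A state can still prefer its own exit when a state further along takes a worse one. As the signal turns, new states begin to exit before the old ones stop.

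In Setting I, $\rho_0$ is uniform on all states.

### 4.3 Gates and initialization

In Setting II, each ring state $j$ also has a *gate* state. Put $K=\epsilon M/10^4$ and $\eta=\delta^2K/M$.

- Action 1, *open*, has reward $-5K$, weight $\eta$ to $j$, and weight $\omega\big(1-\eta+(K/M)u^\perp_{j,i}\big)$ to $\mathsf c_i$.
- Action 0 has reward $0$ and weight $\omega$ to each clock state.

Here $\rho_0$ is uniform on all states outside the ring. A gate gives most of the replay weight to rounds in which exiting looks good.

Initially the clock logits are $(x_0+4\sigma,\,x_0)$, and every ring logit is
$$X=\epsilon M/400.$$
Gate $j$ initially opens with probability $1/2$ if the angle from $u_j$ to the initial signal lies in $[1/20,\,3.1-\epsilon]$. Otherwise it opens with probability $e^{-5K}$.

### 4.4 Connections to Key Examples

**Connection to approximate policy iteration.** The classical quadratic lower bound supplies adversarial errors along a chain (Bertsekas & Tsitsiklis, 1996, Example 6.4). Our runs contain no errors, and the number of states does not grow with $H$.

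**Connection to asynchronous counterexamples.** Bad actions that travel around a ring appear in Williams & Baird (1993) and Oliviers & Vinnicombe (2026), and our ring shares this feature. Those examples choose which state or action is updated next. Here every state is updated in every round, with weights determined by the algorithm's own occupancies.

## 5 Theoretical Analysis

We first state the lower bound. All proofs are in Appendix A.

**Theorem 5.1 (Quadratic cost of the entropy floor).** For every $B\ge1$ there is $c>0$ with the following property. Let $0<\lambda\le c$ and $H\ge1/c$, and fix Setting I or II. There are a two-action MDP with at most $1/c$ states and rewards in $[-1,1]$, and a full-support policy $\pi_1$, such that
$$
J^\star-J(\pi_t)\ \ge\ c\,\min\{\lambda H^2,\,H\}\qquad\text{for all }t\ge1.
$$
This holds for every exact or perturbed run from $\pi_1$ and every schedule allowed in the setting. In Setting I the start distribution is uniform.

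The following upper bounds use known arguments. We include them to show where the theorem is sharp.

**Proposition 5.2 (Upper bounds).** Fix any finite MDP and any $\lambda>0$.

1. An exact run with the one-round window has $\limsup_t\,(J^\star-J(\pi_t))\le\lambda H^2\ln|\mathcal A|$.
2. An exact run with a regular schedule and policy steps $o(1/W_{t+1})$ has $\limsup_t\,(J^\star-J(\pi_t))\le\lambda H\ln|\mathcal A|$.
3. The unweighted update $\pi_{t+1}=\operatorname{softmax}\big(\frac1{\lambda t}\sum_{k\le t}A_k\big)$ satisfies (1).

Together these results determine how far the stability assumption can be relaxed.

**Corollary 5.3 (Limits of the guarantee).** Consider exact runs with either target, and fix $\zeta,\vartheta\in(0,1)$.

1. For the window $\lfloor t^\zeta\rfloor$, policy steps $o(t^{-\zeta})$ imply (1). For all large $H$ and all $\lambda\le1/H$, some two-action instance has steps $O(t^{-\zeta})$, bounded coverage, and gap $\Omega_\zeta(\lambda H^2)$ at every round.
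2. For the window $\lceil\vartheta(t-1)\rceil$, large $H$, and $\lambda\le1/H$, a gap $\Omega_\vartheta(\lambda H^2)$ occurs even with steps $O(1/t)$ and bounded coverage. The same holds, with absolute constants, for the state-weighted target with the full history.
3. For the one-round window, small $\lambda$, and large $H$, the worst value of $\limsup_t\,(J^\star-J(\pi_t))$ over two-action MDPs and initial policies is $\Theta(\min\{\lambda H^2,H\})$.

## 6 Conclusion and Future Work

Exact labels, exact regression, and bounded coverage do not give RDA2C an entropy bias that is linear in the horizon. The known guarantee fails if path stability is dropped. It also fails if path stability is kept and the window becomes proportional to $t$.

We leave open whether longer windows can lose more than order $\lambda H^2$. We also leave open the sampled-action target with the full history.

## A Proofs

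The lower bound has three layers.

1. *The clock rotates.* Its speed is nearly constant in a time scale defined by the window.
2. *Exits create labels.* If an arc of ring states exits, the states about to enter that arc prefer to exit too.
3. *Replay preserves the arc.* The rounds that advise against exiting carry too little weight.

We take $M$ sufficiently large in terms of $B$, which is ensured by taking $c$ small. The instance is then a valid MDP. The weights of a clock action sum to at most $1-h\kappa/2=1-c_1/M\le\gamma$. Those of a continue action sum to $2\gamma-1+4\omega(1-\gamma)\le\gamma$. All other actions have total weight below $1/2$. Rewards are at most $M\le1/\lambda$ in absolute value, so they lie in $[-1,1]$ in the original units.

Let $N_k(s)$ be the discounted number of visits to $s$ under $\pi_k$ when each start state has mass one. It is a fixed multiple of $d_k(s)$. Write $\operatorname{avg}_w$ for the average over $\mathcal W_t$ with weights $w_k$, and $\operatorname{avg}$ for the unweighted average. At each state,
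$$
x_t=\operatorname{avg}_{Np}(q\Delta)+\operatorname{avg}_{Nq}(p\Delta)+e_t\quad\text{(I)},
\qquad
x_t=\operatorname{avg}_N(\Delta)+e_t\quad\text{(II)},\tag{2}
$$
where $|e_t|\le H^{-2}\le M^{-2}$.

### A.1 Replay time

Define $\tau_1=0$ and $\tau_t=1+\operatorname{avg}_{k\in\mathcal W_t}\tau_k$. The *age* of round $k$ at round $t$ is $\tau_t-\tau_k$. The mean age in every window is exactly one.

Put $\tau'_t=\tau_{t+1}-\tau_t$ and $D_t=\tau_t-\tau_{\ell_t}$. A step either *grows* the window ($W_{t+1}=W_t+1$) or *slides* it ($W_{t+1}=W_t$). Direct calculation gives
$$
\tau'_t=1/W_{t+1}\ \text{ for a growing step},\qquad \tau'_t=D_t/W_{t+1}\ \text{ for a sliding step}.\tag{3}
$$
By induction $\tau$ is increasing, $1\le D_t\le W_t$, and $1/W_{t+1}\le\tau_t'\le1$.

**Lemma A.1 (Bounded ages).** For a $B$-regular schedule, $D_t\le4B$, and $\tau_i'\le4B^2/W_t$ for all $i\in\mathcal W_t$.

*Proof.* Suppose $D_i\le4B$ for $2\le i<t$. For $i\in\mathcal W_t$, regularity gives $W_{i+1}\ge W_t/B$, so (3) gives the bound on $\tau'_i$. If $D_t>4B$, every round $\ell_t+m$ with $0\le m\le W_t/(2B)$ has age greater than $2B$. There are more than $W_t/(2B)$ such rounds, so the mean age exceeds one. This is a contradiction. ∎

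### A.2 Layer 1: the clock rotates

In this subsection, implied constants depend only on $B$ and are uniform as $\sigma\to0$.

**Lemma A.2 (Rotation).** In either setting there are vectors $y_t$ with $y_1=Y_1$ and $Y_t-y_t=O(M^{-2}/\sigma)$ such that, for all $t$,
$$
1\le|y_t|\le4,\qquad y_{t+1}-y_t=\delta\,\tau_t'\,\big(y_t^\perp+O(\sqrt\sigma)\big).\tag{4}
$$

*Proof.* **Step 1: the label map.** Let $\xi\in\mathbb R^2$ be the vector of clock logits minus $x_0$, and let $v_i=hV(\mathsf c_i)$. In this step, subscripts denote coordinates. The advantages are
$$
\begin{aligned}
A(\mathsf c_1,1)&=\kappa(R-v_1), & A(\mathsf c_1,0)&=-R-v_1+\chi v_2,\\
A(\mathsf c_2,1)&=\kappa(R-v_2+\chi v_1), & A(\mathsf c_2,0)&=-R-v_2.
\end{aligned}
$$
They have mean zero under the policy, and $\kappa p_i/q_i=e^{\xi_i}$. Therefore
$$
v_1=R\tanh\frac{\xi_1}2+\frac{\chi v_2}{1+e^{\xi_1}},\qquad
v_2=R\tanh\frac{\xi_2}2+\frac{\chi v_1}{1+e^{-\xi_2}}.
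$$
These equations define a smooth function $v(\xi)$ that does not depend on $h$. We have $v(0)=0$, and its Jacobian is $\frac R2I+O(\delta)$ on the disc $|\xi|\le7\sigma$.

Let $F(\xi)$ be the vector of clock labels minus $x_0$. Using $(1+\kappa)R=x_0$ and $(1-\kappa)R=2(1+\sigma^2)$, we obtain
$$
\begin{aligned}
F_1&=(1-\kappa)v_1-\chi v_2=2(1+\sigma^2)\tanh\frac{\xi_1}2+\chi v_2\Big(\frac{1-\kappa}{1+e^{\xi_1}}-1\Big),\\
F_2&=(1-\kappa)v_2+\kappa\chi v_1=2(1+\sigma^2)\tanh\frac{\xi_2}2+\chi v_1\Big(\frac{1-\kappa}{1+e^{-\xi_2}}+\kappa\Big).
\end{aligned}
$$
On the disc, the two large parentheses equal $\mp(1+\kappa)/2+O(\sigma)$. Since $\chi x_0/4=\delta$, the map $f(\xi)=F(\xi)-\xi$ satisfies
$$
f(\xi)=\delta\xi^\perp+\sigma^2\xi-\tfrac1{12}(\xi_1^3,\xi_2^3)+O(\sigma^{7/2}).\tag{5}
$$
It is also $O(\delta)$-Lipschitz on the disc.

**Step 2: the replay weights.** An action outside the clock with weight $w$ to the ring sends weight at most $2\omega(1-w)$ to each clock state. By flow conservation, the quantities $1-w$, weighted by discounted visit counts, sum to $n$ over all ring and gate actions. Hence each clock state receives external mass in $[1,1+2\sigma^6]$, including its own start mass.

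The clock occupancies solve a $2\times2$ linear system whose matrix is $h$ times $\operatorname{diag}(\kappa p_i+q_i)+O(\chi)$. Thus $hN(\mathsf c_i)$ is within $O(\sigma^6)$ of a smooth function of $\xi$ that is bounded above and away from zero.

From now on, subscripts denote rounds. Let $m_k$ collect the round-$k$ terms of all numerators and denominators in (2) at the clock, multiplied by $h$. Let $\bar m_t=\operatorname{avg}_{k\in\mathcal W_t}m_k$. Then
$$
\xi_t=\hat\xi_t+e_t,\qquad \hat\xi_t=\Phi(\bar m_t),\qquad\Phi(m_k)=F(\xi_k),
$$
where $\Phi$ forms the ratios in (2) and subtracts $x_0$. Its denominators are bounded below, so its first two derivatives are $O(1)$ on the convex hull of the relevant points. Set $\hat\xi_1=\xi_1$. For large $M$ we have $|e_t|\le\sigma^6$.

**Step 3: the velocity.** Put $\nu_t=(\hat\xi_{t+1}-\hat\xi_t)/\tau'_t$. We prove by induction that, for a constant $C=C(B)$,
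$$
3\sigma\le|\hat\xi_t|\le6\sigma,\qquad|\nu_t-f(\hat\xi_t)|\le C\sigma^4.\tag{6}
$$
Both claims hold at $t=1$, where $\nu_1=f(\xi_1)$. Assume the first through round $t$ and the second through round $t-1$.

For $\sigma$ small in terms of $C$, all earlier velocities have norm at most $7\delta\sigma$. Hence, with implied constants independent of $C$,
$$
|m_t-m_k|=O\big(\delta\sigma(\tau_t-\tau_k)+\sigma^6\big).
$$
The mean age is one, so $|m_t-\bar m_t|=O(\delta\sigma)$. Note that $(\delta\sigma)^2=\sigma^5$ and $\delta^2\sigma=\sigma^4$.

For a growing step, $\bar m_{t+1}-\bar m_t=\tau_t'(m_t-\bar m_t)$. Taylor expansion of $\Phi$ gives
$$
\nu_t=\Phi(m_t)-\Phi(\bar m_t)+O(\sigma^5)=f(\hat\xi_t)+O(\sigma^5).
$$

A sliding step occurs only for a regular schedule, so all ages are at most $4B$. With $\ell=\ell_t$ we have $\bar m_{t+1}-\bar m_t=(m_t-m_\ell)/W_t$. Taylor expansion now gives
$$
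D_t\nu_t=F(\hat\xi_t)-F(\hat\xi_\ell)+O(\sigma^5),\qquad
\hat\xi_t=\operatorname{avg}_kF(\hat\xi_k)+O(\sigma^5).
$$
Combining these with the Lipschitz bound on $f$ yields
$$
D_t\nu_t=f(\hat\xi_t)+\operatorname{avg}_k(\hat\xi_k-\hat\xi_\ell)+O(\sigma^4).
$$
The average is a combination of the velocities $\nu_i$, $i\in\mathcal W_t$, with nonnegative coefficients that sum to $D_t-1$. Each of these velocities is within $C\sigma^4+O(\sigma^4)$ of $f(\hat\xi_t)$.

In both cases, therefore,
$$
|\nu_t-f(\hat\xi_t)|\le\Big(1-\frac1{4B}\Big)C\sigma^4+C'\sigma^4,
$$
where $C'$ is independent of $C$. Taking $C=4BC'$ proves the second claim at round $t$.

**Step 4: the radius.** By (5) and $\tau_t'\le1$,
$$
|\hat\xi_{t+1}|^2-|\hat\xi_t|^2=2\tau_t'\Big(\sigma^2|\hat\xi_t|^2-\tfrac1{12}\|\hat\xi_t\|_4^4+O(\sigma^{9/2})\Big).
$$
In the plane, $|\xi|^4/2\le\|\xi\|_4^4\le|\xi|^4$. The change is therefore positive when $|\hat\xi_t|\le3.3\sigma$ and negative when $|\hat\xi_t|\ge5.5\sigma$. A step has length $O(\sigma^{5/2})$, so the first claim holds at round $t+1$. This proves (6).

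Finally, $Y_t=v(\xi_t)/(R\sigma)$. Put $y_t=v(\hat\xi_t)/(R\sigma)=\hat\xi_t/(2\sigma)+O(\delta)$. Then (4) follows from $\nu_t=\delta\hat\xi_t^\perp+O(\sigma^3)$ and the estimate on the Jacobian of $v$. ∎

### A.3 Layer 2: labels and occupancies on the ring

The constants $\sigma$ and $n$ are now fixed. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly over rounds and schedules.

Let $\phi_t$ be the angle of $y_t$, lifted to the real line. By (4),
$$
\tfrac12\delta\tau_t'\le\phi_{t+1}-\phi_t\le2\delta\tau_t'.\tag{7}
$$
The *phase* of ring state $j$ is $\phi_t-j\epsilon$ modulo $2\pi$. Continuing leads to a state whose phase is larger by $\epsilon$.

Put $b=1$ in Setting I and $b=3.1$ in Setting II. At a given round, a ring state is *firm* if its logit is at least $X$. It is *good* if its phase lies in $[1/20,\,b-\epsilon]$. The invariant is:

> $(\mathrm P_t)$ At round $t$, every ring state with phase in $[1/2,b]$ is firm.

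In Setting I, put $g_t(j)=1$. In Setting II, let $g_t(j)$ be the probability that gate $j$ opens, and measure ring occupancies in units of $\eta$. In both settings $g_t(j)$ is the mass that enters the ring at $j$. Define
$$
L_t(j)=M\langle u_j-\theta u_{j-1},y_t\rangle-r_0,\qquad
G_t(j)=\langle u_j^\perp,y_t\rangle,\qquad
\bar G_t(j)=\operatorname{avg}_{k\in\mathcal W_t}G_k(j).
$$

**Lemma A.3 (Consequences of the invariant).** Suppose $(\mathrm P_k)$ holds for all $k\le t$. Let $j$ have phase $\psi$ at round $t$.

1. We have $|\Delta_t(j)|\le10M$ and $N_t(j)\le2n$.
2. If $j$ is good, then $\Delta_t(j)\ge\epsilon M/50$.
3. If $\psi\in[1/2,\,b-\epsilon]$, then $\Delta_t(j)=L_t(j)+o(1)$.
4. In Setting II, $|\ln g_t(j)-K(\bar G_t(j)-5)|\le6\delta^2K$ for $t\ge2$.
5. If $\psi\in[1/2+\epsilon,\,b]$, then $g_t(j)\le N_t(j)\le2g_t(j)$.

*Proof.* Subtract $\omega(V(\mathsf c_1)+V(\mathsf c_2))$ from all ring and gate values, and call the shifted state values $U$. The shifted action values are
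$$
\begin{array}{ll}
\text{exit: } M\langle u_j,Y\rangle, &\quad \text{continue: } r_0+\theta U(j-1),\\[2pt]
\text{open: } K(\langle u_j^\perp,Y\rangle-5)+\eta U(j), &\quad \text{do not open: } 0.
\end{array}\tag{8}
$$
Replacing $Y_t$ by $y_t$ changes these expressions by $o(1)$.

(1) Some state is firm, so a trajectory completes each lap with probability at most $e^{-X}\le1/2$. It visits each ring state at most twice in expectation. Thus $N_t(j)\le2n$ and
$$|U(j)|\le4M+2nr_0+o(1)\le5M.\tag{9}$$
The bound on $\Delta$ follows from (8).

(2) After continuing from $j$, a trajectory that does not exit reaches a firm state within $n$ steps. All phases on the way lie in $[\psi+\epsilon,b]\subset[0,\pi]$, so each exit there is worth at most $M|y_t|\cos(\psi+\epsilon)+o(1)$. The trajectory passes the firm state with probability at most $e^{-X}$, and $1-\theta^n=o(1)$. Hence
$$
\Delta_t(j)\ge M|y_t|\big(\cos\psi-\cos(\psi+\epsilon)\big)-nr_0-o(M).
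$$
The sine exceeds $1/25$ on $[1/20,3.1]$, and $nr_0=\epsilon M/100$. This gives the claim.

(3) The state $j-1$ is firm, so $U(j-1)=M\langle u_{j-1},y_t\rangle+o(1)$.

(4) A gate has occupancy one in every round. Its logit is therefore the unweighted average of its labels, up to $e_t$. By (8) and (9), the logit is within $5\delta^2K+o(1)$ of $K(\bar G_t-5)\le-K$. It follows that $\ln g_t$ differs from the logit by $o(1)$.

(5) The state $j+1$ is firm, so it sends at most $2ne^{-X}=2ne^{-25K}$ to $j$. In both settings $g_t(j)\ge e^{-10K}$, by part 4 and the initialization. ∎

### A.4 Layer 3: replay preserves the exits

**Lemma A.4 (Invariance).** In both settings, $(\mathrm P_t)$ holds for every $t$.

*Proof.* It holds at $t=1$ by construction. Assume it holds before round $t\ge2$, and fix $j$ with phase $\psi_t\in[1/2,b]$. We omit $j$ from the notation and lift its earlier phases by $\psi_k=\psi_t-(\phi_t-\phi_k)$. We must show that $x_t\ge X$.

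We first treat regular schedules. Ages are measured at round $t$. Call a round *recent* if its age is at most $12B$. By (7), recent rounds have phase at least $\psi_t-1/10$. Call $k<t$ *late* if $\psi_k>b-\epsilon$.

**Case 1: no round is late.** The state is good in every recent round before $t$, so its labels there are at least $\epsilon M/50$. In Setting II, (2) gives $x_t\ge\epsilon M/50-1\ge X$.

In Setting I, every $k\in\mathcal W_t$ either equals $1$ or has a window of recent rounds. Hence $x_k\ge-1$ and $p_k\ge1/4$. Now (2) gives $x_t\ge\epsilon M/200-1\ge X$.

**Geometry of the late rounds.** Suppose that late rounds exist. They form an interval $[k_0,t)$ and have age at most $2\epsilon/\delta<1/2$. Since $D_t\ge1$, we have $k_0>\ell_t$.

Call $i\in\mathcal W_t$ *old* if $\tau_i\le\tau_{\ell_t}+1/100$. Old rounds precede $k_0$, so they belong to $\mathcal W_k$ for every $k\in[k_0,t]$. We claim that
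$$
\#\{\text{old rounds}\}\ge\frac{W_t}{400B^2},\qquad
\tau_{\ell_t}-\tau_{\ell_k}\le\frac1{100}\quad(k_0\le k\le t).\tag{10}
$$
The first bound follows from Lemma A.1. For the second, every increment $\tau_i'$ with $i<t$ is at least $1/W_t$. Hence $\ell_t-\ell_k\le t-k\le2\epsilon W_t/\delta$. Each increment between $\ell_k$ and $\ell_t$ is at most $4B^2/W_k\le4B^3/W_t$. The product is at most $8B^3\epsilon/\delta\le1/100$.

**Case 2: late rounds in Setting I.** All recent phases lie in $[0.8,1]$. Put $S=\delta\epsilon M$. We have
$$\langle u_j-u_{j-1},y_k^\perp\rangle=|y_k|\big(\sin(\psi_k+\epsilon)-\sin\psi_k\big)\in[0.53\epsilon,\,2.8\epsilon].$$
Since $1-\theta=o(1)$, (4) shows that on recent rounds
$$
\tfrac12S\tau_k'\le L_{k+1}-L_k\le3S\tau_k'.\tag{11}
$$

The state is firm in every recent round $i<t$. By Lemma A.3(5), the replay weight $w_i=N_iq_i$ of its continue action satisfies
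$$\tfrac12e^{-x_i}\le w_i\le2e^{-x_i}.\tag{12}$$
In those rounds $q_i|\Delta_i|=o(1)$. So for $2\le k\le t$ of age at most $8B$, equation (2) becomes
$$
x_k=\frac{\sum_{i\in\mathcal W_k}w_i\Delta_i}{\sum_{i\in\mathcal W_k}w_i}+o(1).\tag{13}
$$

*The weights are nearly decreasing.* If also $k\le k_0$, Lemma A.3(3) gives $x_k=\bar L_k+o(1)$, where $\bar L_k$ is the $w$-average of $L$ over $\mathcal W_k$. The sequence $\bar L_k$ is nondecreasing, because each step adds the largest value and possibly removes the smallest.

If round $1$ is in this range, put $\bar L_1=X$. Then $\bar L_2=L_1\ge\epsilon M/50-1\ge X+S$, so monotonicity includes that round. By (12), $w_{i'}\le5w_i$ whenever $i<i'<k_0$ have age at most $8B$.

*Old rounds are heavy.* Let $k\ge2$ be old. For $i\in\mathcal W_k$, put $\tilde w_i=\max_{i\le i'<k}w_{i'}$, so that $w_i\le\tilde w_i\le5w_i$. Both $\tilde w_i$ and $\tau_k-\tau_i$ are nonincreasing in $i$. Since the mean age is one, Chebyshev's sum inequality gives
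$$
\sum_iw_i(\tau_k-\tau_i)\ge\tfrac15\sum_i\tilde w_i(\tau_k-\tau_i)\ge\tfrac15\sum_i\tilde w_i\ge\tfrac15\sum_iw_i.
$$
With (11), this yields $\bar L_k\le L_k-S/10$. The same inequality holds if $k=1$ is old. Also $L_k\le L_{\ell_t}+3S/100$, so
$$x_k\le L_{\ell_t}-S/20\qquad\text{for every old }k.\tag{14}$$

*Late rounds are light.* We show by induction on $k\in[k_0,t]$ that
$$x_k\ge L_{\ell_t}-S/25.\tag{15}$$
By (10), (12), (14), and the induction hypothesis, late rounds carry at most a fraction $1600B^2e^{-S/100}$ of the weight in (13). Labels are bounded by $10M$, so these rounds change the average by $o(1)$. Every other round in $\mathcal W_k$ has label at least $L_{\ell_k}-o(1)$. By (10) and (11), $L_{\ell_k}\ge L_{\ell_t}-3S/100$. This proves (15).

Since $L_{\ell_t}\ge\epsilon M/50-1$, we conclude that $x_t\ge X$.

**Case 3: late rounds in Setting II.** All recent phases lie in $[2.9,3.1]$. By (4), $G$ decreases there at a rate between $\delta/2$ and $5\delta$ per unit of $\tau$. For an old round $i\ge2$ and a late round $k$, the mean age identity and (10) give
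$$
\bar G_i\ge G_i+\frac\delta2\ge G_{\ell_t}+\frac{9\delta}{20},\qquad
\bar G_k\le G_{\ell_k}\le G_{\ell_t}+\frac{\delta}{20}.
$$
Lemma A.3(4) then gives $g_k\le e^{-\delta K/4}g_i$. This also holds if $i=1$ is old, because then $g_1=1/2$.

By Lemma A.3(5) and (10), late rounds carry at most a fraction $800B^2e^{-\delta K/4}$ of the weight in (2). The state is good in every other round of the window. Hence $x_t\ge\epsilon M/50-o(1)\ge X$.

**Case 4: the full history in Setting II.** By (4) and the mean age identity, $|\bar G_k-G_k|\le5\delta$ at every gate. A state that is not good has $G_k\le4/20$. Its gate therefore opens with probability at most $e^{-4.75K}$, also when $k=1$.

Mass can pass from good states to the rest of the ring only by continuing from the last good state, which is firm. Thus, in every round $k<t$ in which $j$ is not good,
$$N_k\le ne^{-4.75K}+2ne^{-X}\le e^{-4.7K}.\tag{16}$$

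We next find at least $\frac12te^{-7/\delta}$ rounds in which $j$ is good and $N_k\ge e^{-4.6K}$. Here $\tau_k'=1/k$. By (7), every $k\le t$ with $\psi_k\ge0$ satisfies $\ln(t/k)\le\tau_t-\tau_k\le7/\delta$.

- If $\psi_1\ge0.45$, round $1$ suffices. Indeed, $\psi_1\le b-\delta/2$, so the state is good, $N_1\ge1/2$, and $t\le e^{7/\delta}$.
- Otherwise, the rounds with $\psi_k\in[0.45,0.5)$ form an interval $[k_1,k_2)$ with $2\le k_1<k_2\le t$. By (7), $\tau_{k_2}-\tau_{k_1}\ge1$, so $k_2-k_1\ge k_2/2\ge\frac12te^{-7/\delta}$. In these rounds $G_k\ge\sin0.45>0.43$, and hence $N_k\ge g_k\ge e^{-4.6K}$.

By (16), the rounds in which $j$ is not good carry at most a fraction $2e^{7/\delta}e^{-K/10}$ of the weight. Again $x_t\ge\epsilon M/50-o(1)\ge X$. ∎

### A.5 Final value bounds

*Proof of Theorem 5.1.* Fix $t$. Let $\pi'$ agree with $\pi_t$ on the clock, continue at every ring state, and open every gate. The two policies have the same clock values, so they can be compared through $U$. Under $\pi'$, every ring state has $U=r_0/(1-\theta)=r_0H/2$.

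By Lemma A.4, the bound (9) holds under $\pi_t$. In Setting I this gives
$$J(\pi')-J(\pi_t)\ge\frac n{n+3}\Big(\frac{r_0H}2-5M\Big).$$
In Setting II, (8) and (9) show that every gate has $U\le0$ under $\pi_t$. Hence
$$J(\pi')-J(\pi_t)\ge\frac n{n+3}\Big(\frac{\eta r_0H}2-10K\Big).$$

The positive numbers $r_0/M$, $K/M$, and $\eta$ depend only on $B$. For large $H$, both bounds are at least $c_2MH$ with $c_2=c_2(B)>0$. In the original units this is
$$c_2\lambda MH=c_2\min\{c_1\lambda H^2,H\}.$$
The MDP has at most $2n+3$ states. A small enough $c$ meets all the requirements. ∎

*Proof of Proposition 5.2.* If $p=\operatorname{softmax}(z/\lambda)$, then $p$ maximizes $\langle p,z\rangle+\lambda\operatorname{Ent}(p)$, where $\operatorname{Ent}$ is the Shannon entropy. Hence
$$\max_az(a)-\langle p,z\rangle\le\varepsilon:=\lambda\ln|\mathcal A|.\tag{17}$$

(1) We follow Bertsekas & Tsitsiklis (1996, Proposition 6.2). Let $V_t=V^{\pi_t}$, and let $\mathcal T$ and $\mathcal T^\pi$ be the Bellman operators. By (17),
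$$\mathcal T^{\pi_{t+1}}V_t\ge\mathcal TV_t-\varepsilon\ge V_t-\varepsilon.$$
Thus $V_{t+1}\ge V_t-\varepsilon H$. Applying $\mathcal T^{\pi_{t+1}}$ gives $V_{t+1}\ge\mathcal TV_t-\varepsilon H$. Therefore $\|V^\star-V_{t+1}\|_\infty\le\gamma\|V^\star-V_t\|_\infty+\varepsilon H$, and the claim follows by iteration.

(2) This is the drift argument of Peng et al. Regularity forces $\ell_t\to\infty$ and gives $\sum_{i\in\mathcal W_t}1/W_{i+1}\le B$. The total policy movement within a window therefore tends to zero. Advantages are uniformly continuous in the policy, and $Z_t(s,a)$ is a convex combination of the window's advantages. So $\|Z_t-A_t\|_\infty\to0$. By (17), $\max_{s,a}A_t(s,a)\le\varepsilon+o(1)$ as $t\to\infty$. The performance difference lemma finishes the proof.

(3) We use the statewise regret reduction of Even-Dar et al. (2009). At a fixed state, $\pi_{t+1}$ maximizes $\sum_{k\le t}\Gamma_k$, where $\Gamma_k(p)=\langle p,A_k\rangle+\lambda\operatorname{Ent}(p)$. Induction on $T$ gives $\sum_{t\le T}\Gamma_t(\pi^\star)\le\sum_{t\le T}\Gamma_t(\pi_{t+1})$.

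The scores are bounded and move by $O(1/t)$, so $\Gamma_t(\pi_{t+1})-\Gamma_t(\pi_t)=O(1/t)$. Hence $\sum_{t\le T}\langle\pi^\star,A_t\rangle\le\varepsilon T+O(\ln T)$. Apply the performance difference lemma. ∎

*Proof of Corollary 5.3.* Along an exact run on our instance, all logits are bounded and all states are reachable. All state-action occupancies are therefore bounded away from zero, uniformly in $t$, which gives bounded coverage.

Each target is then a ratio of window averages with denominator bounded below. Each such average changes by $O(1/W_{t+1})$ per round, so the policy steps are $O(1/W_{t+1})$, with a constant that depends on the instance.

Parts 1 and 2 now follow from Theorem 5.1 and Proposition 5.2(2). Part 3 follows from Theorem 5.1 with $B=1$, Proposition 5.2(1), and the trivial bound $2H$. ∎

### A.6 Scope of the lower bound

The theorem is a worst-case statement about a chosen initial policy, and its constants are far from optimized. It requires a long horizon. It therefore does not exclude a loss that vanishes as $\lambda\to0$ at fixed $\gamma$. The coverage coefficient is finite but can be exponentially large in $M$. In the bound of Peng et al., it multiplies only error terms that are zero in an exact run.

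We do not prove the bound for a large stabilizer that acts from the first round. A stabilizer $\beta>0$ changes each logit by $O(1/t)$, which is below $H^{-2}$ after some round $t_0$. The theorem thus applies if its effect is cancelled in the first $t_0$ rounds. This cancellation is a bounded score error on finitely many rounds. The finite-buffer term $C_{\mathrm{var}}t^{-\zeta/2}$ of Peng et al. permits such an error with zero fitting error and zero critic bias. Hence, for every $\beta\ge0$, their theorem becomes false if path stability is deleted.

The labels are ordinary advantages, as in their analysis. We make no claim about the entropy-augmented labels of their twin-$Q$ variant, or about clipped and standardized labels.

## B Related Work

### B.1 Averaging and replay

Even-Dar et al. (2009) and POLITEX (Abbasi-Yadkori et al., 2019) obtain regret bounds from unweighted sums of past action values. Vieillard et al. (2020) relate this kind of averaging to a linear dependence on the horizon. Lazić et al. (2021) propose replay as a way to approximate the unweighted average, and their analysis assumes that this average is estimated accurately. Theorem 5.1 and Proposition 5.2(3) separate the occupancy-weighted average from the unweighted one by a factor of order $H$ when $\lambda\le1/H$.

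StaQ (Davey et al., 2025) converges with a sufficiently long finite memory. It uses entropy-regularized action values and geometric weights shared by all states, so it lies outside our two settings.

### B.2 Boltzmann updates

Perkins & Precup (2002) prove convergence of policy iteration when the improvement map is sufficiently smooth. Asadi & Littman (2017) show that the Boltzmann operator can have several fixed points, and they exhibit unstable SARSA runs. Our clock exploits the same failure of nonexpansion, arranged as a standard Hopf-type oscillator.

Pan et al. (2019) bound the limiting error of the estimates in Boltzmann value iteration by $\lambda H\ln|\mathcal A|$. By (17), every fixed point of Boltzmann policy iteration also loses at most this amount. Corollary 5.3(3) shows that its nonconvergent runs can lose a further factor of order $H$. We are not aware of an earlier lower bound of this order for exact Boltzmann policy iteration.

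### B.3 Nonuniform updates

Oliviers & Vinnicombe (2026) give counterexamples for Monte Carlo Exploring Starts under policy-dependent start distributions. They also prove convergence when update rates are equalized across the actions of each state, even if the rates differ across states. The state-weighted full-history target has this structure. Setting II shows that, with a softmax readout at fixed positive temperature, this structure does not guarantee a loss of order $\lambda H$.
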